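\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Ent}{\mathrm{Entropy}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fn}[1]{\|#1\|_F}

\begin{document}
\title{Tuning Parameter Selection for Precision Matrices under Frobenius Loss: A Sharp Threshold in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
Penalized estimators of a precision matrix are usually tuned by a likelihood criterion and then judged by their Frobenius error. We determine when the tuning parameter can be chosen, for this error, as well as by an oracle who knows the true matrix. The data are Gaussian, the covariance eigenvalues lie in a known fixed interval $[a,b]$ with $0<a<b$, the dimension is $p=n^{\gamma+o(1)}$ with $\gamma>0$, and no sparsity is assumed. We consider the Lasso, adaptive Lasso and one-step SCAD estimators with unpenalized diagonal, fitted over a fine grid of polynomial size to all but a slowly vanishing fraction of the sample. We show that a uniformly loss efficient selector exists if and only if $\gamma\le1$. For $\gamma>1$, the best ratio to the oracle loss that can be guaranteed lies between $1+c_0\rho^k/k$ and $1+C_0\rho^k$, where $k=\lceil\gamma/(\gamma-1)\rceil$ and $\rho=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. The upper bounds come from a new selector that corrects likelihood validation with $k$ matrix multiplications. The lower bound applies to every selector, even when the estimators use the whole sample and the whole path is available. It is proved with precision matrices that are approximately, but not exactly, sparse.\\

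\noindent\textbf{Keywords}: Chebyshev iteration; Cross-validation; Graphical Lasso; Loss efficiency; Minimax lower bound; Precision matrix.

\section{INTRODUCTION}
Penalized Gaussian likelihood is a standard tool for estimating a large precision matrix. The Lasso penalty was studied by \cite{yuan07} and \cite{friedman08}, and the adaptive Lasso and SCAD penalties by \cite{fan09}. Each of them produces a whole path of estimates, and the quality of the final answer depends on which point of the path is selected.

\cite{lian09} proposed two selectors for these paths, generalized approximate cross-validation (GACV) and BIC. He compared them with cross-validation and AIC on three measures: errors in the graph, entropy loss and Frobenius loss. Much of the later work concerns the first measure. Consistency of BIC and its extensions was studied by \cite{gao12} and \cite{foygel10}, while \cite{lyu24} and \cite{lyu26} proved that exact and approximate cross-validation fail to recover the graph. The second measure is the natural target of likelihood cross-validation and of its approximations \citep{lian09,vujacic15}.

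The third measure is less well understood, although convergence rates are commonly stated in it \citep{rothman08}. The two losses need not rank selectors in the same way. In the first example of Table 1 of \cite{lian09}, BIC beats GACV in entropy loss (0.80 against 0.90) and loses to it in Frobenius loss (7.02 against 6.37). None of the selectors compared there estimates Frobenius loss. The difficulty is that this loss involves the inner product of the estimate with the \emph{inverse} of the covariance matrix, whereas a validation sample directly estimates only the covariance matrix. For covariance estimation the difficulty is absent, and \cite{bickel08} justified sample splitting in Frobenius norm. For precision matrices, \cite{liu15} showed that a cross-validated column-wise estimator attains the Frobenius rate of a sparse class. Such a result does not compare the selected estimate with the best one on the path.

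We ask for loss efficiency in the sense of \cite{shao97}: the loss of the selected estimate, divided by the smallest loss on the path, should tend to one. We require this uniformly over Gaussian models whose eigenvalues lie in a fixed interval, with $p=n^{\gamma+o(1)}$ and a slowly vanishing fraction of the data held out. For all three penalties, with the diagonal unpenalized, it is possible exactly when $\gamma\le1$. This range includes dimensions such as $p=n(\log n)^{10}$. Beyond it every selector is inefficient, and we find the exponential rate at which the unavoidable inefficiency disappears as $\gamma\downarrow1$. Entropy loss has no such threshold. To our knowledge, neither an efficient selector nor an impossibility result was previously available for Frobenius loss with $p>n$.

The closest technical work concerns one scalar, the residual variance of a regression with unknown design covariance. \cite{verzelen18} proved an impossibility result for it. \cite{kong18} estimated it by polynomial approximation, with variance of order $p^{k-1}/n^k$ at degree $k$, and gave corresponding lower bounds. Our selector borrows their idea, and the boundary $p=n^{1+o(1)}$ is already visible in their results. Those results do not decide the tuning problem, however. One undetermined entry contributes a bounded amount to a loss that is at least of order $p/n$. Moreover, the minimizer of a loss may be easy to find even when the loss is hard to estimate. We deal with the first point by an invariance argument that hides a block of growing size, and with the second by analyzing the penalized path at every $\lambda>0$.

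Section 2 introduces the selector and its guarantees. Section 3 gives the lower bound, and Section 4 discusses what remains open. All proofs are in the appendixes.

\section{PENALIZED ESTIMATION AND A SELECTOR FOR FROBENIUS LOSS}
We observe $n$ independent vectors from $N_p(0,\Sigma)$ and wish to estimate $\Omega=\Sigma^{-1}$. We write $\ip AB=\Tr(A^TB)$, and $\fn\cdot$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Frobenius, operator and entrywise maximum norms. Fix $0<a<b$ and put
\[
\mathcal P=\{\Sigma: aI\preceq\Sigma\preceq bI\},\qquad \kappa=\frac ba,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
Let $S=n_1^{-1}\sum_{t\le n_1}x_tx_t^T$ be computed from the first $n_1$ observations. The estimator $\hat\Omega(\lambda)$ maximizes
\begin{equation}\label{est}
\log|A|-\Tr(SA)-\sum_{i\ne j}\tau_\lambda(|\tilde\omega_{ij}|)\,|A_{ij}|
\end{equation}
over positive definite $A$. The Lasso, adaptive Lasso and one-step SCAD estimators correspond respectively to
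\[
\tau_\lambda(x)=\lambda,\qquad \tau_\lambda(x)=\lambda/\sqrt x,\qquad \tau_\lambda(x)=\min\{\lambda,(3.7\lambda-x)_+/2.7\}.
\]
The initial estimate $\tilde\Omega=(\tilde\omega_{ij})$ is the Lasso at $\delta_n=6b\sqrt{(\log p)/n}$. An infinite weight forces a zero entry. If the maximum is not attained, which can happen only for SCAD, we set $\hat\Omega(\lambda)=\tilde\Omega$. The loss is
\[
L(\lambda)=\fn{\hat\Omega(\lambda)-\Omega}^2 .
\]
A \emph{selector} is any measurable function of all $n$ observations with values in a deterministic set $\Lambda_n\subseteq(0,\infty)$. We use three conditions.

\textit{Condition 1}. $\log p/\log n\to\gamma\in(0,\infty)$ and $n/2\le n_1\le n$.

\textit{Condition 2}. Every $\lambda\ge0$ is the limit of a sequence $\lambda_n\in\Lambda_n$.

\textit{Condition 3}. $|\Lambda_n|\le n^{O(1)}$ and $n-n_1=n^{1-o(1)}$.

For example, one may take $\Lambda_n=\{j/n:1\le j\le n^2\}$ and hold out $\lfloor n/\log n\rfloor$ observations. Condition 3 is needed only for the upper bounds.

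Our selector applies to any symmetric candidates $A_1,\dots,A_M$ that are independent of the held-out data. Choose an integer $k\ge1$. From the held-out data form $k+1$ disjoint folds of size $m=\lfloor(n-n_1)/(k+1)\rfloor\ge1$, with sample covariance matrices $S_0,\dots,S_k$.
\begin{enumerate}
\item Let $\bar A_j$ be $A_j$ with its eigenvalues clipped to $[1/b,1/a]$. Let $T_0$ be the $\bar A_j$ that minimizes $\Tr(S_0\bar A_j)-\log|\bar A_j|$.
\item For $l=1,\dots,k$, compute
\[
T_l=T_{l-1}+\frac{I-S_lT_{l-1}}{\eta_l},\qquad \eta_l=\frac{a+b}2+\frac{b-a}2\cos\frac{(2l-1)\pi}{2k}.
\]
\item Select the index $\hat\jmath$ that minimizes $\fn{A_j-T_k}$.
\end{enumerate}
Step 1 is likelihood validation. Step 2 is the classical Richardson iteration with Chebyshev step sizes for the equation $\Sigma T=I$ \citep{young53}, with a fresh fold at each step. The matrix $T_k$ is far too noisy to serve as an estimate. It is useful because its bias is a small multiple of the error of $T_0$, and because Step 3 sees its noise only in the directions $A_i-A_j$.

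\begin{theorem}\label{t1}
Let $\Sigma\in\mathcal P$. There is a random variable $R\ge0$ such that
\[
\fn{A_{\hat\jmath}-\Omega}\le(1+4\kappa\rho^k)\min_j\fn{A_j-\Omega}+R,\qquad
ER^2\le\frac{\{C\log(2M)\}^{2k}}m\Big(1+\frac pm\Big)^{k-1},
\]
where $C$ depends only on $a$ and $b$. The inequality remains true if Step 3 and the minimum are both restricted to any nonempty, possibly data-dependent, set of indices.
\end{theorem}

We show in Appendix B that, with probability tending to one, no estimator (\ref{est}) has loss of smaller order than $p/n$. The remainder is therefore negligible as long as $(p/n)^{k-1}$ is polynomially smaller than $p$. For $\gamma>1$ the largest such $k$ is
\[
k_\gamma=\lceil\gamma/(\gamma-1)\rceil .
\]

\begin{theorem}\label{t2}
Assume Conditions 1 and 3, and let $\hat\lambda$ be the above selector applied to $\{\hat\Omega(\lambda):\lambda\in\Lambda_n\}$, for any of the three penalties. If $\gamma\le1$, let $k\to\infty$ sufficiently slowly and put $C_\gamma=1$. If $\gamma>1$, let $k=k_\gamma$ and put $C_\gamma=(1+4\kappa\rho^{k_\gamma})^2$. Then for every $\epsilon>0$,
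\[
\sup_{\Sigma\in\mathcal P}\pr\Big\{L(\hat\lambda)>(C_\gamma+\epsilon)\min_{\lambda\in\Lambda_n}L(\lambda)\Big\}\to0 .
\]
\end{theorem}

One would often refit on the whole sample after selection. For the Lasso, the guarantee survives refitting on the part of the path where the fits are sparse and not too large. This part can be read off from the data.

\begin{corollary}\label{c1}
Assume Conditions 1--3 with $n-n_1=\lfloor n/(K_n^5\log^2n)\rfloor$, where $K_n\to\infty$ and $K_n=n^{o(1)}$. Let $\hat\Lambda$ consist of the $\lambda\in\Lambda_n$ at which the Lasso fits to $n_1$ and to $n$ observations both have operator norm at most $K_n$ and at most $pK_n$ nonzero entries. If Step 3 and the minimum are restricted to $\hat\Lambda$, then Theorem \ref{t2} holds with $L$ replaced by the loss of the full-sample fit.
\end{corollary}

\section{LIMITS ON TUNING PARAMETER SELECTION}
For entropy loss, ordinary hold-out validation is efficient at every $\gamma$ under Conditions 1 and 3. The standard argument is recalled at the end of Appendix B. One might therefore suspect that $C_\gamma>1$ reflects a weakness of our selector. The next theorem shows that it does not.

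\begin{theorem}\label{t3}
Assume Conditions 1 and 2 with $\gamma>1$. There is $c_0>0$, depending only on $a$ and $b$, such that for each of the three penalties and every sequence of selectors $\hat\lambda$,
\[
\liminf_{n\to\infty}\ \sup_{\Sigma\in\mathcal P}\pr\Big\{L(\hat\lambda)\ge\Big(1+\frac{c_0\rho^{k_\gamma}}{k_\gamma}\Big)\inf_{\lambda\in\Lambda_n}L(\lambda)\Big\}\ge\frac12 .
\]
\end{theorem}

The choices $n_1=n$ and $\Lambda_n=(0,\infty)$ are allowed. Thus the theorem covers AIC, BIC, GACV and every form of cross-validation as they are normally used. Under Conditions 1--3, Theorems \ref{t2} and \ref{t3} together show that \emph{a uniformly loss efficient selector exists if and only if $\gamma\le1$}. For $\gamma>1$ they determine the smallest guaranteed relative excess loss up to a factor of order $k_\gamma$.

The lower bound does not rest on matrices that are hard to estimate. Each precision matrix in the proof is close to one whose graph has maximum degree one, and the oracle loss is of order $(p/n)\sqrt{\log p}$. This is smaller than the usual rate $(p/n)\log p$ for graphs with order $p$ edges \citep{rothman08}.

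The main tool is the following lemma. Partition the coordinates into sets $V$, $H$ and $Z$, put $c=(a+b)/2$, and consider
\begin{equation}\label{block}
\Sigma_t=cI+\Delta_t,\qquad
\Delta_t=\begin{pmatrix}\Delta_V&\Gamma_t&0\\ \Gamma_t^T&J&0\\0&0&0\end{pmatrix},\qquad 0\le t\le1,
\end{equation}
where $\Gamma_t$ is continuously differentiable. Let $U$ be a uniformly distributed rotation of the coordinates in $H\cup Z$, acting as the identity on $V$. Let $\mathbb P_t$ be the law of $n$ observations from $N(0,U\Sigma_tU^T)$, averaged over the single draw of $U$.

\begin{lemma}\label{l1}
Let $h\ge2$ and $q=|Z|\ge2h$. Suppose that $\Sigma_t\in\mathcal P$ for all $t$, and that $\Gamma_tJ^j\Gamma_t^T$ does not depend on $t$ for $0\le j\le h-2$. Then the total variation distance satisfies
\[
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C(a,b,h)\Big(\frac{n^{h+1}}{q^h}\Big)^{1/2}\int_0^1\fn{\dot\Gamma_t}\,dt .
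\]
\end{lemma}

The sizes of $V$ and $H$ enter only through a Frobenius norm. Changing $r$ separate parts of the model therefore costs a factor $\sqrt r$ rather than $r$. This is what makes the exponents in Theorems \ref{t2} and \ref{t3} agree.

\section{CONCLUDING REMARKS}
Over Gaussian models with eigenvalues in a fixed interval and polynomially growing dimension, hold-out tuning can be efficient for entropy loss at every $\gamma$, but for Frobenius loss only when $p\le n^{1+o(1)}$. Above that threshold the sample is worth about $\log p/\log(p/n)$ steps of an iterative linear solver.

Several questions remain. A factor of order $k_\gamma$ separates our two bounds. The positive result for full-sample fits is limited to the setting of Corollary \ref{c1}. Theorems \ref{t2} and \ref{t3} leave the diagonal unpenalized, unlike \cite{lian09}, although Theorem \ref{t1} covers either convention. The matrices in the lower bound have many tiny nonzero entries, so exactly sparse classes may have a different threshold. Finally, we have not studied the selector numerically.

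\section*{APPENDIXES}
\subsection*{A. Proof of Theorem \ref{t1}}
Condition on the candidates. Put $e_*=\min_j\fn{A_j-\Omega}$, where the minimum is over all indices, and $N_l=S_l-\Sigma$. Gaussian moment formulas give, for any fixed matrix $B$,
\begin{equation}\label{mom}
E\ip B{N_l}^2\le\frac{2b^2}m\fn B^2,\qquad EN_l^2=\frac{\Sigma^2+\Tr(\Sigma)\Sigma}m\preceq\frac{b^2(p+1)}mI .
\end{equation}
By hypercontractivity \citep[Theorem 5.10]{janson97}, a polynomial $X$ of degree at most $2k$ in Gaussian variables satisfies $\|X\|_{L^s}\le(s-1)^k\|X\|_{L^2}$ for $s\ge2$. Taking $s=2+2\log M$, any family of at most $M^2$ such polynomials satisfies
\begin{equation}\label{max}
\big\|\max_i|X_i|\big\|_{L^2}\le e\,(2+2\log M)^k\max_i\|X_i\|_{L^2}.
\end{equation}
Ratios $0/0$ below are read as zero.

\textit{The starting value}: Let $\Ent(A)=\Tr(\Sigma A)-\log|\Sigma A|-p$. If $A$ has eigenvalues in $[1/b,1/a]$, Taylor's formula on the segment from $\Omega$ to $A$ gives
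\[
a^2\fn{A-\Omega}^2\le2\,\Ent(A)\le b^2\fn{A-\Omega}^2 .
\]
Clipping is the projection onto a convex set containing $\Omega$, so it does not increase the Frobenius error. Let $e_0=\fn{T_0-\Omega}$ and $\zeta_0=\max_j|\ip{\bar A_j-\Omega}{N_0}|/\fn{\bar A_j-\Omega}$. The definition of $T_0$ gives $a^2e_0^2\le b^2e_*^2+2\zeta_0(e_0+e_*)$, and hence
\[
e_0\le\kappa e_*+2\zeta_0/a^2 .
\]
By (\ref{mom}) and (\ref{max}), $\|\zeta_0\|_{L^2}\le C\log(2M)/\sqrt m$.

\textit{The bias}: From now on, condition also on $S_0$, and let $\bar T_l=ET_l$. Then
\[
\bar T_l-\Omega=(I-\Sigma/\eta_l)(\bar T_{l-1}-\Omega).
\]
In particular $\|\bar T_l\|\le2\kappa^l/a$. The polynomial $\prod_{l\le k}(1-x/\eta_l)$ is the Chebyshev polynomial of $[a,b]$ normalized to equal one at zero. Its maximum modulus on $[a,b]$ is $2/(\rho^k+\rho^{-k})$. Thus $\fn{\bar T_k-\Omega}\le2\rho^ke_0$.

\textit{The noise}: Subtracting the recursions for $T_l$ and $\bar T_l$ gives
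\[
T_k-\bar T_k=-\sum_{l=1}^k\eta_l^{-1}\Pi_lN_l\bar T_{l-1},\qquad \Pi_l=(I-S_k/\eta_k)\cdots(I-S_{l+1}/\eta_{l+1}).
\]
The $l$th term has mean zero given the later folds, so the terms are uncorrelated. With $v=1+(p+1)/m$, (\ref{mom}) gives $E(I-S_l/\eta_l)^2\preceq\kappa^2vI$. For $\fn B=1$ we then have $E\fn{\Pi_l^TB}^2\le(\kappa^2v)^{k-l}$, and therefore
\[
E\ip B{T_k-\bar T_k}^2\le\sum_{l=1}^k\frac{2\kappa^2}m\,\|\bar T_{l-1}\|^2(\kappa^2v)^{k-l}\le\frac{8k\kappa^{2k}v^{k-1}}{a^2m}.
\]
Let $\zeta=\max_{i,j}|\ip{A_i-A_j}{T_k-\bar T_k}|/\fn{A_i-A_j}$. By (\ref{max}), $R=2\zeta+8\zeta_0/a^2$ satisfies the stated moment bound.

\textit{The comparison}: Put $d_j=\fn{A_j-\bar T_k}$. For every $j$ allowed in Step 3,
\[
d_{\hat\jmath}^2-d_j^2\le2\ip{A_{\hat\jmath}-A_j}{T_k-\bar T_k}\le2\zeta(d_{\hat\jmath}+d_j).
\]
Hence $d_{\hat\jmath}\le d_j+2\zeta$, and
\[
\fn{A_{\hat\jmath}-\Omega}\le\fn{A_j-\Omega}+4\rho^ke_0+2\zeta\le(1+4\kappa\rho^k)\fn{A_j-\Omega}+R .
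\]

\subsection*{B. Proofs of Theorem \ref{t2} and Corollary \ref{c1}}
Write $\lambda_{ij}=\tau_\lambda(|\tilde\omega_{ij}|)$. A positive definite $A$ maximizes (\ref{est}) exactly when $W=A^{-1}$ satisfies, for all $i$ and all $j\ne i$,
\begin{equation}\label{kkt}
W_{ii}=S_{ii},\qquad |W_{ij}-S_{ij}|\le\lambda_{ij},\qquad W_{ij}=S_{ij}+\lambda_{ij}\,\mathrm{sign}(A_{ij})\ \text{ if }A_{ij}\ne0 .
\end{equation}
All probability statements in this appendix are uniform over $\mathcal P$.

\textit{A floor for the loss}: Let $A=\hat\Omega(\lambda)$. The identity
\[
W-\Sigma+\Sigma(A-\Omega)\Sigma=(W-\Sigma)A(W-\Sigma)\succeq0
\]
and (\ref{kkt}) give $\Sigma_{ii}-S_{ii}\le\{\Sigma(A-\Omega)\Sigma\}_{ii}$. Consequently, for every $\lambda$,
\[
b^4L(\lambda)\ge X:=\sum_i(\Sigma_{ii}-S_{ii})_+^2 .
\]
Since $n_1S_{ii}/\Sigma_{ii}$ is chi-squared, $EX$ is at least a constant multiple of $p/n$. The squared gradient of $X$ with respect to the data is at most $16bX/n_1$. The Gaussian Poincar\'e inequality therefore gives $\mathrm{Var}(X)\le16b^2EX/n_1$. By Chebyshev's inequality, for some $c_1>0$,
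\begin{equation}\label{floor}
\pr\Big\{\inf_{\lambda>0}L(\lambda)\ge c_1p/n\Big\}\ge1-O(1/p).
\end{equation}

\textit{The remainder}: For fixed $k$, Condition 3 bounds $ER^2$ by $n^{(k-1)(\gamma-1)_+-1+o(1)}$. This is $o(p/n)$ when $\gamma>1$ and $k=k_\gamma$, because $(k_\gamma-1)(\gamma-1)<\gamma$. When $\gamma\le1$ it is $o(p/n)$ for every fixed $k$, and hence along some deterministic sequence $k\to\infty$. Theorem \ref{t1} and (\ref{floor}) now give Theorem \ref{t2}.

\textit{Refitting}: Let $S^+$ and $A^+$ be the full-sample versions of $S$ and of the Lasso fit $A$. The set $\hat\Lambda$ is nonempty with probability tending to one, since both fits are then diagonal for $\lambda>b+1$. For $\lambda\in\hat\Lambda$, monotonicity of the subdifferential of the penalty gives
\[
\frac{\fn{A^+-A}^2}{K_n^2}\le\ip{A^{-1}-(A^+)^{-1}}{A^+-A}\le\ip{S-S^+}{A^+-A}.
\]
The last term is at most $\|S-S^+\|_\infty\sqrt{2pK_n}\,\fn{A^+-A}$. By Bernstein's inequality, $\|S-S^+\|_\infty^2=O_P\{(n-n_1)(\log p)/n^2\}$. Thus $\max_{\hat\Lambda}\fn{A^+-A}^2=o_P(p/n)$. Corollary \ref{c1} follows from the restricted form of Theorem \ref{t1} and (\ref{floor}).

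\textit{Entropy loss}: The inequality $x-\log(1+x)\ge x^2/(2+2|x|)$ gives $\Ent(A)\ge y^2/(2+2y)$ with $y=a\fn{A-\Omega}$. Use all the held-out data as one fold. By (\ref{mom}) and (\ref{max}), the negative validation log-likelihood of $\hat\Omega(\lambda)$ equals its entropy loss, plus a term free of $\lambda$, plus an error $O_P(n^{-1/2+o(1)})\sqrt{L(\lambda)}$ that is uniform over $\Lambda_n$. By (\ref{floor}) this error is $o_P(1)$ times the entropy loss. This proves the claim made at the start of Section 3.

\subsection*{C. Proof of Lemma \ref{l1}}
Take a test with values in $[0,1]$ and average it over the rotations $U$, applied to all observations at once. Let $F(\Sigma)$ be the expectation of the averaged test under $n$ observations from $N(0,\Sigma)$. Then $F$ is smooth, $F(U\Sigma U^T)=F(\Sigma)$, and the original test has expectation $F(\Sigma_t)$ under $\mathbb P_t$. It suffices to bound $dF(\Sigma_t)/dt$. We fix $t$ and drop it from the notation.

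Write $E_{xy}=xy^T+yx^T$. For vectors $x,y$ supported on $V\cup H$, and distinct coordinate vectors $z_1,\dots,z_j$ from $Z$, define
\[
m_0(x,y)=DF(\Sigma)[E_{xy}],\qquad m_j(x,y)=D^{j+1}F(\Sigma)[E_{xz_1},E_{z_1z_2},\dots,E_{z_jy}],\quad1\le j\le h .
\]
Even permutations of $Z$ fix $\Sigma$, $x$ and $y$, so $m_j$ does not depend on the choice of $z_1,\dots,z_j$. Reversing their order shows that $m_j$ is a symmetric bilinear form. Let $P_j$ and $Q_j$ be its $V\times V$ and $V\times H$ blocks, and put $M_j=(P_j,Q_j)$. Then $P_j$ is symmetric, and $dF(\Sigma_t)/dt=\ip{Q_0}{\dot\Gamma}$.

\textit{A recursion from invariance}: Let $x$ be supported on $V$ and $y$ on $H$. Put $z_0=x$, $Y=yz_j^T-z_jy^T$ and $U_s=e^{sY}$. By invariance,
\[
D^jF(U_s\Sigma U_s^T)[U_sE_{z_0z_1}U_s^T,\dots,U_sE_{z_{j-1}z_j}U_s^T]
\]
does not depend on $s$. We have $Yz_i=0$ for $i<j$ and $Yz_j=y$. Since $\Delta z_j=0$, we also have $Y\Sigma-\Sigma Y=-E_{z_j,\Delta y}$. Differentiating at $s=0$ gives $m_{j-1}(x,y)=m_j(x,\Delta y)$, that is,
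\[
Q_{j-1}=P_j\Gamma+Q_jJ .
\]
Iterating,
\[
Q_0=\sum_{j=1}^{h-1}P_j\Gamma J^{j-1}+(P_h\Gamma+Q_hJ)J^{h-1}.
\]
For $j\le h-1$, the symmetry of $P_j$ and the hypothesis of the lemma give
\[
\ip{P_j\Gamma J^{j-1}}{\dot\Gamma}=\frac12\Tr\Big\{P_j\frac d{dt}(\Gamma_tJ^{j-1}\Gamma_t^T)\Big\}=0 .
\]
As $\|\Delta\|\le b$, we conclude that
\begin{equation}\label{der}
|dF(\Sigma_t)/dt|\le b^h\fn{M_h}\fn{\dot\Gamma}.
\end{equation}

\textit{Bounding the highest derivative}: Let $\phi$ be the joint density of the data. Orthogonality of Hermite polynomials, after the change of variables by $\Sigma^{1/2}$, gives for any array $\alpha$ of order $d$
\begin{equation}\label{herm}
\int\Big(\sum\alpha_{\beta_1\cdots\beta_d}\,\partial_{\beta_1}\cdots\partial_{\beta_d}\phi\Big)^2\phi^{-1}\le d!\,a^{-d}\sum\alpha_{\beta_1\cdots\beta_d}^2 .
\end{equation}
By the heat equation, differentiating $\phi$ with respect to $\Sigma$ in the direction $E_{xy}$ is the same as applying $\sum_{i=1}^n\partial_{i,x}\partial_{i,y}$. Here $\partial_{i,x}$ differentiates with respect to the $i$th observation in the direction $x$.

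Let $B$ be a $V\times(V\cup H)$ matrix with $\fn B=1$. Sum the definition of $m_h$ over all $(q)_h=q(q-1)\cdots(q-h+1)$ choices of $z_1,\dots,z_h$. This shows that $(q)_h\ip{M_h}B$ is the integral of the averaged test against
\[
\sum_{x,y}\ \sum_{z_1,\dots,z_h}\ \sum_{i_0,\dots,i_h}B_{xy}\,\partial_{i_0,x}\partial_{i_0,z_1}\partial_{i_1,z_1}\partial_{i_1,z_2}\cdots\partial_{i_h,z_h}\partial_{i_h,y}\,\phi ,
\]
where $x$ and $y$ now run over coordinate vectors. Different terms have different ordered lists of derivatives. The coefficient array thus has order $2h+2$ and squared norm $n^{h+1}(q)_h$. By (\ref{herm}) and the Cauchy--Schwarz inequality,
\[
\fn{M_h}^2\le(2h+2)!\,a^{-2h-2}\,n^{h+1}/(q)_h .
\]
Since $(q)_h\ge(q/2)^h$, integrating (\ref{der}) proves the lemma.

\subsection*{D. Proof of Theorem \ref{t3}}
We construct two indistinguishable models whose loss curves are minimized at well separated points. Put
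\[
k=k_\gamma,\qquad d=\lceil k/2\rceil,\qquad g=(b-a)/4,\qquad r=\big\lceil(p/n)\sqrt{\log p}\,\big\rceil .
\]
Then $[a,b]=[c-2g,c+2g]$ and $\rho+\rho^{-1}=c/g$. The constants $c_2$ and $C_2$ below depend only on $a$ and $b$. Other implied constants may also depend on $\gamma$.

\textit{The building block}: Let $J_d$ be the $d\times d$ matrix with $g$ on the two diagonals next to the main one and zeros elsewhere. A \emph{strong pair} consists of two coordinates with variance $c$ and covariance $g$. Attach to it $2d+1$ further coordinates with covariance matrix $cI+(J_d\oplus J_{d+1})$, using the cross-covariance
\[
g\,e_+\{\cos(\pi t/2)\,v_0+\sin(\pi t/2)\,v_1\}^T .
\]
Here $e_+=(1,1)^T/\sqrt2$, and $v_0,v_1$ are the first coordinate vectors of the two chains.

The eigenvalues of this block lie in $[a,b]$. To see this, subtract $cI$. The direction $(1,-1)^T$ of the pair has eigenvalue $-g$. On its complement, let $x$ be the coordinate along $e_+$ and let $y_0,y_1$ be the coordinates in the two chains. The quadratic form is the sum of a form in $(x\cos(\pi t/2),y_0)$ and a form in $(x\sin(\pi t/2),y_1)$. Both have matrices with absolute row sums at most $2g$.

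At $t=u\in\{0,1\}$, the $2\times2$ block of the precision matrix on the pair has eigenvalue $1/(c-g)$ along $(1,-1)^T$. Along $e_+$ it has eigenvalue
\[
\omega_u=\frac1{c+g-g^2\mu_{d+u}},\qquad \mu_d=\{(cI+J_d)^{-1}\}_{11}=\frac\rho g\cdot\frac{1-\rho^{2d}}{1-\rho^{2d+2}} .
\]
The formula for $\mu_d$ follows from $\mu_1=1/c$ and $\mu_{d+1}=1/(c-g^2\mu_d)$. It gives $\mu_{d+1}-\mu_d\ge(1-\rho^2)^2\rho^{2d+1}/g$. Therefore
\begin{equation}\label{gap}
\omega_1-\omega_0\ge\frac{g(1-\rho^2)^2}{b^2}\rho^{k+2},\qquad \omega_u-\frac1{c+g}\ge\frac{g^2}{c(c+g)^2}.
\end{equation}

\textit{The limiting loss curves}: If the covariance of a strong pair is reduced by $y\in[0,g]$ and its $2\times2$ covariance matrix is then inverted, the loss on the pair is
\[
f_u(y)=\Big(\frac1{c+g-y}-\omega_u\Big)^2+\Big(\frac1{c-g+y}-\frac1{c-g}\Big)^2 .
\]
Let $\bar f=(f_0+f_1)/2$. By (\ref{gap}), $\bar f'(0)$ is negative and bounded away from zero, while $\bar f''$ is bounded, both uniformly in $k$. So there is $s\in(0,g/2)$, depending only on $a$ and $b$, such that $\bar f$ is strictly decreasing on $[0,2s]$. Fix a minimizer $y_*$ of $\bar f$ on $[0,g]$. Then $y_*\ge2s$.

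A \emph{weak pair} has variance $c$ and covariance $s$, and is independent of all other coordinates. Its loss after a reduction by $y\in[0,s]$ is
\[
\psi(y)=\Big(\frac1{c+s-y}-\frac1{c+s}\Big)^2+\Big(\frac1{c-s+y}-\frac1{c-s}\Big)^2 .
\]
For $x\in\{g,s\}$ and $\lambda\ge0$, let $y_x(\lambda)=\min\{x,\tau_\lambda(x/(c^2-x^2))\}$. This function is continuous and nondecreasing, starts at $0$, and eventually equals $x$. Since $\tau_\lambda$ is nonincreasing, $y_g(\lambda)\ge s$ implies $y_s(\lambda)=s$. For a weight $w\ge0$ define
\[
G_u(\lambda)=f_u(y_g(\lambda))+w\,\psi(y_s(\lambda)),\qquad \bar G=(G_0+G_1)/2 .
\]

Let $\lambda^\dagger$ be the first point at which $y_g=s$. The minimum of $\bar G$ on $[\lambda^\dagger,\infty)$ is $\bar f(y_*)+w\psi(s)$. Its minimum on $[0,\lambda^\dagger]$ is continuous in $w$, never exceeds $\bar f(0)$, and equals $\bar f(s)>\bar f(y_*)$ when $w=0$. Hence the two minima agree for some $w\le\bar f(0)/\psi(s)$, and we fix this $w$.

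Now $\bar G$ has global minimizers $\lambda'$ and $\lambda''$ with $y_g(\lambda')\le s$ and $y_g(\lambda'')=y_*$. For every $\lambda\ge0$,
\begin{align}
\sum_{u=0,1}\{G_u(\lambda)-\min G_u\}&\ge\bar G(\lambda')+\bar G(\lambda'')-G_0(\lambda')-G_1(\lambda'')\nonumber\\
&=(\omega_1-\omega_0)\Big\{\frac1{c+g-y_*}-\frac1{c+g-y_g(\lambda')}\Big\}\ge2c_2\rho^k.\label{regret}
\end{align}

\textit{The two models}: Let $V$ consist of $r$ strong pairs and $\lfloor wr\rfloor$ weak pairs. Let $H$ contain the chains, two for each strong pair, and let $Z$ contain the remaining $p-O(r)$ coordinates. This defines $\Sigma_t\in\mathcal P$ of the form (\ref{block}), with $\fn{\dot\Gamma_t}=O(\sqrt r)$.

A closed walk from the first vertex of a chain needs $2d$ steps to visit vertex $d+1$. Hence $(J_d^j)_{11}=(J_{d+1}^j)_{11}$ for $j\le2d-1$, and Lemma \ref{l1} applies with $h=k+1$. It gives
\begin{equation}\label{tv}
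\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2=O\{rn(n/p)^{k+1}\}=n^{\gamma-(k+1)(\gamma-1)+o(1)}\to0 .
\end{equation}

Fix $u\in\{0,1\}$ and let $\Sigma=U\Sigma_uU^T$. Probabilities now refer to $U$ and the data jointly. The block diagonal matrices
\[
\Sigma^\circ=\Sigma_{VV}\oplus cI,\qquad \Omega^\circ=\Omega_{VV}\oplus c^{-1}I
\]
do not depend on $U$. Put $N=\Omega-\Omega^\circ$. Then $\fn N^2=r\nu_u$, where $\nu_u$ does not depend on $n$ and $0<\nu_u\le(2d+3)/a^2$.

\textit{No estimator can use the rotated part}: An $\ell$-Lipschitz function on $SO(m)$, with the Frobenius metric and Haar measure, is sub-Gaussian with variance proxy $O(\ell^2/m)$ \citep[Theorem 5.17]{meckes19}. The map $U\mapsto\ip B{UKU^T}$ is $2\fn B\|K\|$-Lipschitz. Since $\Tr J=0$, we have $E\Sigma=\Sigma^\circ$. A union bound therefore gives $\|\Sigma-\Sigma^\circ\|_\infty=O(\sqrt{(\log p)/p})$ with probability tending to one. Together with Bernstein's inequality, this allows us to work on the event
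\begin{equation}\label{event}
\|\Sigma-\Sigma^\circ\|_\infty=o(\delta_n),\qquad\|S-\Sigma^\circ\|_\infty\le\delta_n .
\end{equation}

The same concentration inequality gives $c'>0$ such that $E\exp\{c'p\ip B{N-EN}^2\}\le2$ for every fixed $B$ with $\fn B\le1$. Now let $\hat B$ be any function of the data with $\fn{\hat B}\le1$. We change measure, as in \cite{russo16}, to the law under which the observations are $N(0,cI)$ and independent of $U$. The Kullback--Leibler divergence from that law is $O(n\fn{\Delta_u}^2)=O(nr)$. The Donsker--Varadhan inequality gives
\[
c'p\,E\ip{\hat B}{N-EN}^2\le O(nr)+\log2 .
\]
Also $\fn{EN}=|\Tr N|/\sqrt{p-|V|}=O(r/\sqrt p)$. Since $n=o(p)$ and $r=o(p)$, we obtain $\ip{\hat B}N=o_P(\sqrt r)$.

Write $L^\circ(\lambda)=\fn{\hat\Omega(\lambda)-\Omega^\circ}^2$, and take $\hat B$ proportional to $\hat\Omega(\hat\lambda)-\Omega^\circ$. Expanding the square shows that every selector satisfies
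\begin{equation}\label{split}
L(\hat\lambda)=\{1+o_P(1)\}\{L^\circ(\hat\lambda)+r\nu_u\}.
\end{equation}
In the next three steps we prove that
\begin{equation}\label{path}
\sup_{\lambda\ge\delta_n}|L^\circ(\lambda)/r-G_u(\lambda)|=o_P(1),\qquad\inf_{\lambda>0}\{L^\circ(\lambda)/r-G_u(\lambda)\}\ge-o_P(1).
\end{equation}
Throughout, $A=\hat\Omega(\lambda)$ and $W=A^{-1}$.

\textit{Large tuning parameters}: Suppose that all weights outside the pairs are at least $\delta_n$. By (\ref{event}), the conditions (\ref{kkt}) are solved by a block diagonal $W$. Its diagonal entries are $S_{ii}$, its entries within pairs are $(S_{ij}-\lambda_{ij})_+$, and all its other entries are zero. This is the screening property of \cite{witten11}.

This applies first to $\tilde\Omega$. Its off-diagonal entries vanish outside the pairs, and have modulus $x/(c^2-x^2)+O(\delta_n)$ in a pair with covariance $x$. It therefore applies to all three penalties when $\lambda\ge\delta_n$, and to the adaptive Lasso for every $\lambda>0$. The function $\min\{x,\tau_\lambda(\cdot)\}$ is Lipschitz near $x/(c^2-x^2)$, uniformly in $\lambda$. So $W_{ij}=x-y_x(\lambda)+O(\delta_n)$ in each pair, and the pairs contribute $rG_u(\lambda)+o(r)$ to $L^\circ(\lambda)$. The other coordinates contribute
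\[
\sum_{i\notin V}(S_{ii}^{-1}-c^{-1})^2=O_P(p/n)=o_P(r),
\]
because $E(S_{ii}-c)^2=O(1/n+1/p)$.

This proves the first part of (\ref{path}), and all of it for the adaptive Lasso. Since $G_u$ is continuous, it remains to show that $L^\circ(\lambda)\ge rG_u(0)-o_P(r)$ uniformly over $\lambda<\delta_n$, for the Lasso and SCAD. For these penalties the weights equal $\lambda$ outside the pairs and are at most $\lambda$ inside. The maximum in (\ref{est}) is attained, because moving $S$ slightly toward its block diagonal part gives a positive definite matrix satisfying the first two conditions in (\ref{kkt}). Put
\[
\sigma_n=c\sqrt{2(\log p)/n_1},\qquad\theta=\{1-1/(2\gamma)\}^{1/2}.
\]

\textit{Intermediate tuning parameters, $\theta\sigma_n\le\lambda<\delta_n$}: For a pair $P\subset V$, the matrix $Y_P=A_{PP}-(W_{PP})^{-1}$ is positive semidefinite by the Schur complement formula. From $(WA)_{ii}=1$ and (\ref{kkt}),
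\[
\Tr(W_{PP}Y_P)=-\sum_{i\in P,\,j\notin P}W_{ij}A_{ij}\le\sum_{i\in P,\,j\notin P}(|S_{ij}|-\theta\sigma_n)_+|A_{ij}| .
\]
Given any $U$ satisfying (\ref{event}), each $S_{ij}$ in this sum has mean $o(\sigma_n)$ and variance $\{c^2+o(1)\}/n_1$. By Bernstein's inequality its modulus exceeds $\theta\sigma_n$ with probability at most $p^{-\theta^2+o(1)}$. Hence, on (\ref{event}),
\[
\sum_P\sum_{i\in P,\,j\notin P}(|S_{ij}|-\theta\sigma_n)_+^2=O_P(\delta_n^2\,r\,p^{1-\theta^2+o(1)})=O_P(rn^{-1/2+o(1)}).
\]
We have $W_{PP}=\Sigma^\circ_{PP}+O(\delta_n)$, and $\Omega^\circ_{ij}=0$ for the entries in these sums. The Cauchy--Schwarz inequality therefore gives $\sum_P\Tr Y_P\le o_P(\sqrt r)\sqrt{L^\circ(\lambda)}$, uniformly in $\lambda$. Finally,
\begin{align*}
L^\circ(\lambda)&\ge\sum_P\fn{(W_{PP})^{-1}-\Omega^\circ_{PP}}^2-O(1)\sum_P\Tr Y_P\\
&\ge rG_u(0)-o(r)-o_P(\sqrt r)\sqrt{L^\circ(\lambda)},
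\end{align*}
which implies the required bound.

\textit{Small tuning parameters, $\lambda<\theta\sigma_n$}: We first find many disjoint couples of coordinates with large sample covariance. Write the observations as $\Sigma^{1/2}\xi_t$ with $\xi_t$ standard normal, and put $S^\xi=cn_1^{-1}\sum_{t\le n_1}\xi_t\xi_t^T$.

Condition on the first $\lfloor p/2\rfloor$ coordinates of the $\xi_t$. With probability tending to one, their sample covariance matrix is $I+o(1)$ entrywise. Take the next $\lfloor p/4\rfloor$ indices $j$ in turn, and match each to the unused index $i\le p/2$ with the largest $S^\xi_{ij}$. At each step this is a maximum of at least $\lfloor p/4\rfloor$ conditionally Gaussian variables, with variances $\{c^2+o(1)\}/n_1$ and correlations $o(1)$. By the Sudakov--Fernique inequality its mean is at least $\{1-o(1)\}\sigma_n$. By the Poincar\'e inequality its variance is $O(1/n)$. Chebyshev's and Markov's inequalities then show that all but $o_P(p)$ of the couples have $S^\xi_{ij}\ge\{1-o(1)\}\sigma_n$.

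Next, $\fn{\Sigma^{1/2}-\sqrt cI}^2=O(r)$, so all but $o(p)$ rows of this matrix have squared norm at most $\sqrt{r/p}=o(1)$. Take distinct indices $i,j\notin V$ of such rows. Given $U$, the difference $S_{ij}-S^\xi_{ij}$ is an average of independent variables with mean $\Sigma_{ij}=o(\sigma_n)$ and sub-exponential norm $o(1)$. So it is $o_P(\sigma_n)$, uniformly in $i$ and $j$. With probability tending to one, there are thus at least $p/5$ disjoint couples with $S_{ij}\ge(1+\theta)\sigma_n/2$.

Let $D$ be the adjacency matrix of these couples. By (\ref{kkt}), $\ip WD\ge(1-\theta)p\sigma_n/5$ for all $\lambda<\theta\sigma_n$. The matrices $W-2cI+c^2A$ and $I-D$ are positive semidefinite, so their inner product is nonnegative. This gives
\[
\ip WD\le\Tr S-cp+c^2\sqrt{2p}\,\fn{A-c^{-1}I}.
\]
Since $\Tr\Sigma=cp$, we have $\Tr S-cp=O_P(\sqrt{p/n})$. Hence $\fn{A-c^{-1}I}^2$ is at least a constant multiple of $(p/n)\log p$, which is of larger order than $r$. As $\fn{\Omega^\circ-c^{-1}I}^2=O(r)$, we get $L^\circ(\lambda)/r\to\infty$ in probability, uniformly on this range. This completes the proof of (\ref{path}).

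\textit{Conclusion}: By Condition 2, there are deterministic points $\lambda_n\in\Lambda_n$, eventually at least $\delta_n$, that converge to a minimizer of $G_u$. Applying (\ref{split}) and (\ref{path}) to $\lambda_n$ and to $\hat\lambda$ gives
\[
\inf_{\Lambda_n}L\le r\{\min G_u+\nu_u+o_P(1)\},\qquad L(\hat\lambda)\ge r\{G_u(\hat\lambda)+\nu_u-o_P(1)\},
\]
where $0<\min G_u+\nu_u\le C_2k$.

By (\ref{regret}), the two events $\mathcal E_u=\{G_u(\hat\lambda)-\min G_u\ge c_2\rho^k\}$ cover the sample space. By (\ref{tv}), $\mathbb P_0(\mathcal E_0)+\mathbb P_1(\mathcal E_1)\ge1-o(1)$. So in one of the two models, with probability at least $1/2-o(1)$,
\[
L(\hat\lambda)\ge\Big(1+\frac{c_2\rho^k}{2C_2k}\Big)\inf_{\Lambda_n}L .
\]
This probability is an average over matrices $U\Sigma_uU^T\in\mathcal P$, so the supremum over $\mathcal P$ is at least as large. The theorem follows with $c_0=c_2/(2C_2)$.

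\begin{thebibliography}{99}
\bibitem[Bickel and Levina(2008)]{bickel08} Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \textit{Annals of Statistics} 36, 2577--2604.
\bibitem[Fan et~al.(2009)]{fan09} Fan, J., Feng, Y. and Wu, Y. (2009). Network exploration via the adaptive LASSO and SCAD penalties. \textit{Annals of Applied Statistics} 3, 521--541.
\bibitem[Foygel and Drton(2010)]{foygel10} Foygel, R. and Drton, M. (2010). Extended Bayesian information criteria for Gaussian graphical models. arXiv:1011.6640.
\bibitem[Friedman et~al.(2008)]{friedman08} Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. \textit{Biostatistics} 9, 432--441.
\bibitem[Gao et~al.(2009)]{gao12} Gao, X., Pu, D. Q., Wu, Y. and Xu, H. (2009). Tuning parameter selection for penalized likelihood estimation of inverse covariance matrix. arXiv:0909.0934.
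\bibitem[Janson(1997)]{janson97} Janson, S. (1997). \textit{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem[Kong and Valiant(2018)]{kong18} Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\bibitem[Lian(2009)]{lian09} Lian, H. (2009). Shrinkage tuning parameter selection in precision matrices estimation. arXiv:0909.1123.
\bibitem[Liu and Luo(2015)]{liu15} Liu, W. and Luo, X. (2015). Fast and adaptive sparse precision matrix estimation in high dimensions. \textit{Journal of Multivariate Analysis} 135, 153--162.
\bibitem[Lyu et~al.(2026)]{lyu26} Lyu, Z., Kolar, M. and Aragam, B. (2026). Fast and consistent structure learning in graphical models via approximate cross-validation. arXiv:2611.30822.
\bibitem[Lyu et~al.(2024)]{lyu24} Lyu, Z., Tai, W. M., Kolar, M. and Aragam, B. (2024). Inconsistency of cross-validation for structure learning in Gaussian graphical models. arXiv:2312.17047.
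\bibitem[Meckes(2019)]{meckes19} Meckes, E. S. (2019). \textit{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.
\bibitem[Rothman et~al.(2008)]{rothman08} Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. \textit{Electronic Journal of Statistics} 2, 494--515.
\bibitem[Russo and Zou(2016)]{russo16} Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. \textit{Proceedings of AISTATS}.
\bibitem[Shao(1997)]{shao97} Shao, J. (1997). An asymptotic theory for linear model selection. \textit{Statistica Sinica} 7, 221--264.
\bibitem[Verzelen and Gassiat(2018)]{verzelen18} Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \textit{Bernoulli} 24, 3683--3710.
\bibitem[Vuja\v{c}i\'c et~al.(2015)]{vujacic15} Vuja\v{c}i\'c, I., Abbruzzo, A. and Wit, E. (2015). A computationally fast alternative to cross-validation in penalized Gaussian graphical models. \textit{Journal of Statistical Computation and Simulation} 85, 3628--3640.
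\bibitem[Witten et~al.(2011)]{witten11} Witten, D. M., Friedman, J. H. and Simon, N. (2011). New insights and faster computations for the graphical lasso. \textit{Journal of Computational and Graphical Statistics} 20, 892--900.
\bibitem[Young(1953)]{young53} Young, D. (1953). On Richardson's method for solving linear systems with positive definite matrices. \textit{Journal of Mathematics and Physics} 32, 243--255.
\bibitem[Yuan and Lin(2007)]{yuan07} Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. \textit{Biometrika} 94, 19--35.
\end{thebibliography}
\end{document}
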